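# Sharp Signal Thresholds for Conditional Greedy Screening in Ridge-Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional greedy screening repeatedly refits a ridge-logistic model and adds the coordinate with the largest gradient. We determine, up to logarithmic factors, the large-sample signal threshold at which this rule captures the support of the population target. The threshold depends explicitly on the ridge parameter $\lambda$, the target norm $B$, the sparsity, and the number of competing variables. Our upper bound holds in finite samples. For fixed signal parameters, it shows that $\lambda^{-2-o(1)}\log p$ observations suffice without any restriction on competition, and the exponent two is optimal. The existing screening theorem has exponent four, and general results on greedy convex optimization give exponent three. A nearly matching lower bound shows that choices between near-duplicate variables can mask a signal. As $B$ grows, the worst-case exponent takes every value between two and three.

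## 1 Introduction

Screening shortens the list of predictors before an expensive subset search. A ridge penalty keeps every intermediate fit well posed, but it also shrinks the target. One would therefore like to use a small penalty and to know how many observations this costs.

Let $(x_i,y_i)\in\mathbb R^p\times\{0,1\}$, $i\le n$, be independent and identically distributed. Put $z_i=(2y_i-1)x_i$ and $\phi(a)=\log(1+e^{-a})$, and define

$$f_n(\theta)=\frac1n\sum_{i=1}^n\phi(z_i^\top\theta)+\frac\lambda2\|\theta\|^2,\qquad f=\mathbb Ef_n. \tag{1}$$

Let $\theta^\star$ minimize $f$, with support $S$ of size $k\ge1$. Write $\theta^A$ and $\hat\theta^A$ for the minimizers of $f$ and $f_n$ among vectors supported on $A$. The screening path is

$$A_0=\varnothing,\qquad A_{t+1}=A_t\cup\{j_{t+1}\},\qquad j_{t+1}\in\arg\max_{j\notin A_t}\hat G_j(A_t), \tag{2}$$

where $\hat G_j(A)=|\nabla_jf_n(\hat\theta^A)|$.

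Anonymous (2026, Theorem 2) proves that this path contains $S$ after $k+M_n$ steps, where $M_n$ counts irrelevant variables with a large cross-Hessian. The score error in that proof is of order $\lambda^{-1}\sqrt{(k+M_n)\log p/n}$. It must be smaller than $\lambda c_\beta$, where $c_\beta$ is the minimum signal. The theorem therefore requires

$$n\gtrsim\frac{(k+M_n)\log p}{\lambda^4c_\beta^2}. \tag{3}$$

We replace (3) by a condition whose signal-dependent terms are optimal for (2), up to logarithms.

### 1.1 Related work

**Screening and greedy logistic methods.** Marginal and iterative screening for generalized linear models were studied by Fan & Song (2010) and Fan et al. (2009). Lozano et al. (2011) give identification conditions for logistic matching pursuit. The closest work is Anonymous (2026). We take from it the ridge-population target, the common competition set, and the argument that counts mistakes inside that set.

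**Greedy convex optimization.** Rule (2) is the fully corrective method of Shalev-Shwartz et al. (2010). Zhang (2011, Theorem 2.1) bounds its error by a constant times $\epsilon_s/\lambda$, using a support of size $s\asymp(k/\lambda)\log(e/\lambda)$. Here $\epsilon_s$ is the norm of the $s$ largest entries of $\nabla f_n(\theta^\star)$. Somani et al. (2018) refine this analysis and prove lower bounds for least squares. Axiotis & Sviridenko (2020) reach $s=O(k/\lambda)$ with a different algorithm. These general guarantees give containment when $c_\beta\gtrsim\epsilon_s/\lambda$. Substituting $\epsilon_s\lesssim\sqrt{s\log p/n}$ yields a sample size of order at least $k\log p/(\lambda^3c_\beta^2)$.

**Curvature of the logistic risk.** We use the self-concordance inequality of Bach (2010), which Marteau-Ferey et al. (2019) apply to regularized risks. Comparisons between variance and excess risk are known as Bernstein conditions; Alquier et al. (2019) prove them for logistic loss. Hazan et al. (2014) exploit the flat tails of this loss in lower bounds, and Chardon et al. (2024) give design conditions that avoid exponential dependence on the target norm. We quantify how the ridge term limits this dependence and show that the remaining factor governs screening.

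### 1.2 Contributions and scope

We prove a finite-sample containment theorem and lower bounds for both of its signal-dependent terms. The main contribution is this statistical threshold. The accompanying step count refines the descent arguments cited above. The logistic model may be misspecified throughout. The lower bounds concern rule (2), not arbitrary estimators.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $e_j$ for a coordinate vector, and $\mathbb P_n$ for the sample average. Unless stated otherwise, $C$ is an absolute constant that may change between lines.

## 2 Conditional greedy screening

### 2.1 Assumptions

Fix a budget $d\le p$ and a constant $\gamma\in(0,1)$.

**(D1) Signal size.** We have $\min_{j\in S}|\theta_j^\star|\ge c_\beta>0$ and $\|\theta^\star\|\le B$.

**(D2) Sparse directional tails.** We have $0<\lambda\le1$, and $\mathbb E\exp\{(z^\top u)^2\}\le2$ for every unit vector $u$ with at most $d$ nonzero entries.

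The constants in (D2) are a normalization. If the sub-Gaussian bound is $K_x$, divide the covariates by $K=\max\{K_x,\sqrt\lambda\}$. This replaces $(\lambda,c_\beta,B)$ by $(\lambda/K^2,Kc_\beta,KB)$ and preserves the path.

**(D3) Competition and budget.** For $j\notin S$, let

$$\Delta_j=\sup_{\substack{|A|\le d,\ A\not\supseteq S\\ j\notin A}}\ \sup_{t\in[0,1]}\big\|\nabla^2_{j,A\cup S}f\big(\theta^A+t(\theta^\star-\theta^A)\big)\big\|,\qquad \mathcal N=\Big\{j\notin S:\Delta_j>\frac{\gamma\lambda}{\sqrt k}\Big\}.$$

Let $M$ be an integer with $|\mathcal N|\le M\le p-k$. Put

$$m=\min\{M,\lceil5k/\lambda\rceil\},$$

and assume $k+m\le d$.

The choice $M=p-k$ is always available, so (D3) need not restrict competition. A smaller $M$ improves the result.

### 2.2 A support hitting-time guarantee

Define $\tau\ge0$, $\ell$, and $\Gamma$ by

$$\tau+\frac{\tau^2}{B^2}=\log\frac1\lambda,\qquad \ell=\log\frac{ek}\lambda,\qquad\Gamma=\ell^2e^\tau. \tag{4}$$

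In particular, $e^\tau\le\min\{1/\lambda,\exp(B\sqrt{\log(1/\lambda)})\}$. Also set

$$H=\nabla^2f(\theta^\star),\qquad \mathcal E(h)=f(\theta^\star+h)-f(\theta^\star),\qquad\|h\|_*^2=\mathbb E(z^\top h)^2+\lambda\|h\|^2.$$

**Lemma 1 (Variance and curvature).** *Under (D1)–(D3), every $h$ with at most $d$ nonzero entries satisfies*

$$\|h\|_*^2\le C\Gamma\,h^\top Hh,\qquad \|h\|_*^2\le C\Gamma\Big(1+\frac{\|h\|}{\max\{B,1\}}\Big)\mathcal E(h). \tag{5}$$

Strong convexity alone would give a factor $1/\lambda$. The improvement comes from splitting the observations at margin $\tau$. Smaller margins provide curvature of order at least $e^{-\tau}$. Larger margins have probability at most $2\lambda e^\tau$ and can be charged to the ridge term.

**Theorem 2 (Screening at the near-optimal signal level).** *Assume (D1)–(D3), and let $\delta\in(0,1/2)$. There is a constant $C_\gamma$, depending only on $\gamma$, such that if*

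$$n\ge C_\gamma\log\frac{ep}\delta\left\{\frac1{\lambda^2c_\beta^2}+\frac{\ell^2e^\tau(m+1)}{\lambda c_\beta^2}+\frac{\ell^5e^\tau k(k+m)}{\lambda}\right\}, \tag{6}$$

*then, with probability at least $1-\delta$, we have $S\subseteq A_{k+m}$ and all selections up to containment lie in $S\cup\mathcal N$.*

The proof is in Appendix A. It first shows that every signal keeps at least half of its guaranteed size when $S$ is fitted together with at most $m$ competitors. Some missing signal therefore has score at least $\lambda c_\beta/2$. Variables outside $S\cup\mathcal N$ are then compared with the actual largest signal score, which grows with the error of the current fit. A descent argument limits the path length when $M$ is large.

**Corollary 3 (Unrestricted competition).** *Fix $k,c_\beta,B$, and assume (D1)–(D2) with $d=\min\{p,k+\lceil5k/\lambda\rceil\}$. Then $\mathbb P\{S\subseteq A_d\}\ge1-\delta$ whenever*

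$$n\ge C_{k,c_\beta}\,\lambda^{-2}\,\ell^5\exp\big(B\sqrt{\log(1/\lambda)}\big)\log(ep/\delta).$$

This follows by taking $M=p-k$ and $\gamma=1/2$. With $\delta=1/n$, it gives sure screening whenever $\log(np)=o(n)$ and $\lambda\ge\{\log(np)/n\}^a$ for a fixed $a\in(0,1/2)$.

### 2.3 Comparison with earlier guarantees

The competition threshold of Anonymous (2026) must satisfy $\mu_n<\lambda c_\beta/(C_\theta B)$. Here $C_\theta=1+C_\Sigma/(4\lambda)$, and $C_\Sigma$ bounds the sparse second moments. Since $B\ge\sqrt k\,c_\beta$, taking $\gamma=\max\{1/2,1/C_\theta\}$ makes $\mathcal N$ a subset of the earlier exceptional set. We may therefore take $M=M_n$, and Theorem 2 retains both earlier conclusions. The admissible competition threshold also increases from order $\lambda^2$ to order $\lambda$.

The table compares the guarantees for bounded $B$, omitting constants and powers of $\ell$. In this regime $e^\tau=\lambda^{-o(1)}$.

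| Analysis | Steps | Sufficient $n/\log p$ |
|---|---|---|
| Anonymous (2026) | $k+M_n$ | $(k+M_n)/(\lambda^4c_\beta^2)$ |
| Zhang (2011), applied to (1) | $k/\lambda$ | $k/(\lambda^3c_\beta^2)$ |
| Theorem 2, unrestricted competition | $k/\lambda$ | $e^\tau k/(\lambda^2c_\beta^2)$ |
| Theorem 2, general $M$ | $k+m$ | $(\lambda^{-2}+e^\tau m/\lambda)/c_\beta^2+e^\tau k^2/\lambda$ |

## 3 Lower bounds

### 3.1 The noise floor

The first term of (6) is needed even without competitors.

**Proposition 4.** *There is an absolute constant $C$ with the following property. Suppose $\lambda\le1$, $\lambda kc_\beta^2\le1/100$, $\sqrt k\,c_\beta\le B$, and $p\ge\max\{C,2k\}$. Let $1\le d_0\le p^{1/3}$ be an integer, and suppose*

$$Cd_0\log p\le n\le\frac{\log p}{C\lambda^2c_\beta^2}.$$

*Then some distribution satisfying (D1)–(D3), with $d=p$ and $\mathcal N=\varnothing$, has $\mathbb P\{S\cap A_{d_0}=\varnothing\}\ge3/4$.*

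For fixed $k,c_\beta$, small $\lambda$, and large $p$, one can take $d_0\asymp\lambda^{-2}$, which exceeds the budget in Corollary 3. The exponent two in that corollary is therefore optimal.

### 3.2 Masking by competitors

**Theorem 5 (The cost of competition).** *There is an absolute constant $c_0>0$ with the following property. Fix $k\ge3$, $B>0$, and $\lambda\in(0,1]$ with $\lambda\ell^2\le c_0$. Fix $3\le M\le p-k$ with $p\ge(k+m)/c_0$. In both statements below, the distributions satisfy (D1)–(D3) with $d=p$ and $c_\beta=\beta/\sqrt n$.*

*(a) There is a $\beta$ with*

$$\beta^2\ge c_0\frac{e^\tau m}{\lambda\ell}$$

*such that, for every sufficiently large $n$, some distribution has $\mathbb P\{S\subseteq A_{\lfloor p/4\rfloor}\}\le1/4$.*

*(b) For every $\beta>0$ and every sufficiently large $n$, some distribution produces at least $c_0m$ irrelevant selections before containment, with probability at least $3/4$.*

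The construction offers the rule many pairs of variables that differ only on rare, badly misclassified observations. From each pair, the rule takes the variable favored by the sample. These choices accumulate into a bias that cancels the score of one signal. Appendix B contains the proofs of both lower bounds.

### 3.3 The signal threshold

Take $\gamma=1/2$ and $d=p$. Call $\beta$ *sufficient* if, for all large $n$, every distribution satisfying (D1)–(D3) with $c_\beta=\beta/\sqrt n$ has $\mathbb P\{S\subseteq A_{k+m}\}\ge1/2$. Let $\beta_\star$ be the infimum of the sufficient values.

**Corollary 6.** *Under the hypotheses of Theorem 5, if $p\ge\max\{C,(k+m)^3\}$, then*

$$\frac1C\left\{\frac{\log p}{\lambda^2}+\frac{e^\tau m}{\lambda\ell}\right\}\le\beta_\star^2\le C\log p\left\{\frac1{\lambda^2}+\frac{\ell^2e^\tau m}{\lambda}\right\}. \tag{7}$$

The upper bound follows from Theorem 2, since the last term of (6) does not depend on $n$ or $c_\beta$. The lower bound combines Theorem 5(a) with Proposition 4 for $d_0=k+m$.

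For an illustration, fix $k$, let $M=p-k$, and let $p$ be a sufficiently large fixed power of $1/\lambda$. If $B^2=\kappa\log(1/\lambda)$, then (4) and (7) give

$$\beta_\star^2=\lambda^{-2-a+o(1)},\qquad a=\frac{\sqrt{\kappa^2+4\kappa}-\kappa}{2}.$$

As $\kappa$ ranges over $(0,\infty)$, the exponent ranges over $(2,3)$. For fixed $B$, the threshold is $\beta_\star^2=\lambda^{-2}\exp\{(B+o(1))\sqrt{\log(1/\lambda)}\}$.

## 4 Conclusion

Up to logarithms, the squared signal threshold for conditional greedy screening is $(\lambda^{-2}+e^\tau m/\lambda)/n$. The first term is the noise floor, and the second is the selection bias from competitors. We have not optimized the logarithmic factors or shown that the signal-independent term in (6) is necessary. The lower bound involving $e^\tau$ is asymptotic in $n$ and uses signals of very different sizes. For fixed $c_\beta$, our bounds determine the power of $\lambda$ but leave a subpolynomial gap.

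## AI use statement

This manuscript, including its proofs, was written by an AI system.

## A Proofs of the screening guarantee

Put $s=k+m\le7k/\lambda$ and $\Lambda=\log(ep/\delta)$. A vector is *sparse* if it has at most $d$ nonzero entries. The number $\eta\in(0,1)$ will be chosen sufficiently small in terms of $\gamma$. Constants $C$ do not depend on $\eta$, whereas constants $C_\eta$ may.

We use the elementary bounds

$$-1<\phi'<0,\qquad \tfrac14e^{-|a|}\le\phi''(a)\le\tfrac14,\qquad|\phi'''|\le\phi''.$$

Let $Z=z^\top u$ for a sparse $u$ with $\|u\|\le1$, and let $Y$ be a product of at most four variables of this form. By (D2) and the inequalities of Jensen, Markov, and Cauchy–Schwarz,

$$\mathbb EZ^2\le\log2,\qquad\mathbb P\{|Z|>R\}\le2e^{-R^2},\qquad\mathbb E\big[|Y|;|Z|>R\big]\le Ce^{-R^2/2}. \tag{8}$$

### A.1 Population variance and curvature

Write $D(a,b)=\phi(a+b)-\phi(a)-\phi'(a)b$.

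*Proof of Lemma 1.* Put $a=z^\top\theta^\star$, $b=z^\top h$, and $\rho=\|h\|$. Since $\nabla f(\theta^\star)=0$,

$$\mathcal E(h)=\mathbb ED(a,b)+\lambda\rho^2/2.$$

Consider the event $G=\{|a|\le\tau,\ |b|\le\sqrt{2\ell}\,\rho\}$. By (4) and (8), $\mathbb P\{|a|>\tau\}\le2e^{-\tau^2/B^2}=2\lambda e^\tau$. Hence

$$\mathbb E[b^2;G^c]\le Ce^{-\ell}\rho^2+4\ell\lambda e^\tau\rho^2\le C\ell e^\tau\lambda\rho^2.$$

On $G$, we have $b^2\le4e^\tau\phi''(a)b^2$. This proves the first inequality in (5).

Since $|\phi'''|\le\phi''$, we have $\phi''(a+t)\ge e^{-|t|}\phi''(a)$. Integrating twice gives

$$D(a,b)\ge\phi''(a)\big(e^{-|b|}+|b|-1\big)\ge\frac{\phi''(a)b^2}{2+|b|}.$$

Applying this on $G$ yields $\|h\|_*^2\le Ce^\tau(\ell+\sqrt\ell\,\rho)\mathcal E(h)$. This implies the second inequality when $B\le\ell$.

If $B>\ell$, then (4) gives $\tau\ge\log(1/\lambda)-1$. In that case $\|h\|_*^2\le2\rho^2\le4\mathcal E(h)/\lambda\le Ce^\tau\mathcal E(h)$. □

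**Lemma 7.** *For any $\theta$ and sparse $u,v$ with $\|u\|\le1$,*

$$\big|u^\top\{\nabla f(\theta+v)-\nabla f(\theta)-\nabla^2f(\theta)v\}\big|\le C\sqrt{\ell/\eta}\,\{f(\theta+v)-f(\theta)-\nabla f(\theta)^\top v\}+\frac{\eta\lambda}{k}\|v\|.$$

*Proof.* Taylor's formula with integral remainder and the bounds on $\phi$ give

$$|\phi'(a+b)-\phi'(a)-\phi''(a)b|\le D(a,b)\le|b|.$$

The left side of the claim is thus at most $\mathbb E[|z^\top u|D(z^\top\theta,z^\top v)]$. Split this expectation at $|z^\top u|=R=C\sqrt{\ell/\eta}$. The lower part is bounded by the first term of the claim. By (8), the upper part is at most an absolute constant times $e^{-R^2/2}\|v\|$. This is at most $\eta\lambda\|v\|/k$ when the constant in $R$ is large enough. □

### A.2 Uniform concentration

Let $\mathcal W=\{S\cup F:F\subseteq\mathcal N,\ |F|\le m\}$, so that $\log|\mathcal W|\le m\Lambda$. Call $h$ *admissible* if it is supported on some $W\in\mathcal W$ and $\|h\|\le3/\sqrt\lambda$. Comparison with the zero vector shows that every population or empirical fit has norm at most $\sqrt{2\log2/\lambda}$. Thus $\theta^A-\theta^\star$ and $\hat\theta^A-\theta^\star$ are admissible whenever $A\cup S\in\mathcal W$.

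Put $F_n=f_n-f$ and $\xi=\nabla F_n(\theta^\star)=\nabla f_n(\theta^\star)$. Define

$$\epsilon=\eta\sqrt{\frac{\lambda}{k\ell\Gamma}},\qquad r^2=\min\Big\{\frac{s+1}{m+1}c_\beta^2,\ \frac1{k\ell}\Big\}.$$

Since $(s+1)/(m+1)\le2k$, and a minimum is at most a geometric mean,

$$r\le1,\qquad r^2\le2kc_\beta^2,\qquad r^2\le c_\beta\sqrt{2/\ell}. \tag{9}$$

**Lemma 8.** *Suppose (6) holds with a sufficiently large constant $C_\eta$. With probability at least $1-\delta$,*

$$\max_j\mathbb P_nz_j^2\le1,\qquad\|\xi\|_\infty\le\eta\lambda c_\beta, \tag{10}$$

$$|\xi^\top v|\le\eta r\sqrt{\lambda/\Gamma}\,\|v\|_*,\qquad\max_{j\in S}|(H_{W,W}^{-1}\xi_W)_j|\le\eta c_\beta, \tag{11}$$

$$|\nabla F_n(\theta^\star+h)^\top v|\le\epsilon\|v\|_*,\qquad|u^\top\nabla^2F_n(\theta^\star+h)v|\le\epsilon\|v\|_*. \tag{12}$$

*These bounds hold simultaneously for all $W\in\mathcal W$, all $v$ and admissible $h$ supported on $W$, and all $u$ with $\|u\|\le1$ that are supported on $W$ or are coordinate vectors.*

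*Proof.* **Step 1.** We use the following form of Bernstein's inequality (Boucheron et al., 2013, Section 2.8). If $\mathbb E|Y|^q\le q!\,V_0L^{q-2}$ for all integers $q\ge2$, then

$$\mathbb P\{|(\mathbb P_n-\mathbb E)Y|>x\}\le2\exp\{-nx^2/(4V_0+2Lx)\}.$$

Applied to $z_j^2$, this gives the first part of (10) once $n\ge C\Lambda$. Each $\xi_j$ is an average of centered variables with bounded sub-Gaussian norm, which gives the second part once $n\ge C_\eta\Lambda/(\lambda c_\beta)^2$. Throughout, constants are chosen so that each of the six bounds fails with probability at most $\delta/6$.

Now suppose $\mathbb Ee^{\sqrt\lambda|Y|}\le3$ and $\mathbb EY^2\le V$, where $V\ge1$. Set $K=2/\sqrt\lambda$ and $L=K\ell$. Splitting at $|Y|=L$ and using $|Y|^q\le q!K^qe^{|Y|/K}$ gives

$$\mathbb E|Y|^q\le VL^{q-2}+3q!K^qe^{-\ell}\le13\,q!\,VL^{q-2}.$$

Consequently,

$$\mathbb P\{|(\mathbb P_n-\mathbb E)Y|>x\}\le2e^{-nx^2/(CV)}\qquad(0<x\le\sqrt\lambda/\ell). \tag{13}$$

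Take $u,v$ as in the statement, with $\|v\|_*=1$, so that $\|v\|\le\lambda^{-1/2}$. Then (13) applies with $V=1$ whenever $|Y|\le|z^\top v|$. It applies with $V=C\ell$ whenever $|Y|\le|z^\top u||z^\top v|$. The exponential moments follow from (D2) and $|ab|\le(a^2+b^2)/2$. The second variance bound follows from (8) by splitting at $|z^\top u|=\sqrt{2\ell}$.

**Step 2.** We have $\xi^\top v=(\mathbb P_n-\mathbb E)[\phi'(z^\top\theta^\star)z^\top v]$. For each $W$, take a $1/2$-net of the $\|\cdot\|_*$ unit sphere with at most $5^s$ points. Apply (13) with $x=\frac12\eta r\sqrt{\lambda/\Gamma}$. A union bound proves the first part of (11) when

$$n\ge C_\eta\Gamma(s+1)\Lambda/(\lambda r^2).$$

This follows from (6) and the definition of $r$.

For the second part, let $v=H_{W,W}^{-1}e_j$, extended by zero. Lemma 1 gives $\|v\|_*^2\le C\Gamma v^\top Hv\le C\Gamma/\lambda$. There are at most $k|\mathcal W|$ such vectors. Normalize them and apply (13) with $x=\eta\min\{c_\beta,1\}\sqrt{\lambda/\Gamma}/C$. It suffices that

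$$n\ge C_\eta\Gamma(m+1)\Lambda/(\lambda\min\{c_\beta,1\}^2),$$

which also follows from (6).

**Step 3.** Both expressions in (12) have the form $(\mathbb P_n-\mathbb E)[Y\psi(z^\top(\theta^\star+h))]$, where $(Y,\psi)$ is $(z^\top v,\phi')$ or $((z^\top u)(z^\top v),\phi'')$. It suffices to bound them by $\epsilon/2$ for $u,v$ in $1/4$-nets of their respective unit spheres, adding the $p$ coordinate vectors to the net for $u$.

Fix such a pair. Moving $h$ by at most $\rho$ within $W$ changes the integrand by at most

$$Y'=|Y|\min\{1,\rho\|z_W\|\}.$$

We have $\mathbb EY'\le C\rho\sqrt{\ell s}$. Choose $\rho$ so that this last bound equals $\epsilon/8$. Since $s\le7k/\lambda$ and $\Gamma\le\ell^2/\lambda$, the admissible ball on $W$ has a $\rho$-net with log-cardinality at most $C_\eta s\ell$.

Apply (13), with $x=\epsilon/8$, to $Y'$ and to the integrand at every net point. On these events, the deviation at any admissible $h$ is at most

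$$\epsilon/8+(\mathbb P_n+\mathbb E)Y'\le\epsilon/2.$$

The logarithm of the total number of events is at most $C_\eta s\ell\Lambda$. Hence $n\ge C_\eta s\ell^2\Lambda/\epsilon^2$ suffices. This is the last term of (6). □

For the rest of Appendix A, we work on the event of Lemma 8.

### A.3 Signals survive a joint fit with competitors

Write $\mathcal E_n(h)=f_n(\theta^\star+h)-f_n(\theta^\star)$.

**Lemma 9.** *For sufficiently small $\eta$, every admissible $h$ satisfies*

$$|\mathcal E_n(h)-\mathcal E(h)|\le C\eta\{\mathcal E(h)+\lambda r^2\}. \tag{14}$$

*If also $\mathcal E_n(h)\le0$, then*

$$\mathcal E(h)\le C\eta\lambda r^2,\qquad\|h\|\le C\sqrt\eta\,r. \tag{15}$$

*Moreover, $|\hat\theta_j^W|\ge c_\beta/2$ for every $W\in\mathcal W$ and $j\in S$.*

*Proof.* Strong convexity gives $\|h\|^2\le2\mathcal E(h)/\lambda$. If $\|h\|\le1$, then Taylor's formula, (11), (12), and Lemma 1 bound the left side of (14) by

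$$|\xi^\top h|+\epsilon\|h\|\|h\|_*\le C\eta r\sqrt{\lambda\mathcal E(h)}+C\eta\mathcal E(h).$$

If $\|h\|>1$, then the first part of (12) and Lemma 1 bound it by

$$\epsilon\|h\|_*\le C\epsilon\|h\|\sqrt{\Gamma\mathcal E(h)}\le C\eta\mathcal E(h).$$

This proves (14), and rearranging gives (15).

For the last claim, take $h=\hat\theta^W-\theta^\star$. It satisfies $\mathcal E_n(h)\le0$, so (15) applies and $\|h\|\le1$. Let $u=\lambda H_{W,W}^{-1}e_j$, extended by zero. Then

$$\|u\|\le1,\qquad u^\top Hh=\lambda h_j,\qquad u^\top\nabla f_n(\theta^\star+h)=0.$$

Expand $\nabla f$ by Lemma 7 and $\nabla F_n$ by (12). This gives

$$\lambda|h_j|\le|u^\top\xi|+\epsilon\|h\|_*+C\sqrt{\ell/\eta}\,\mathcal E(h)+\frac{\eta\lambda}k\|h\|.$$

By (11), (15), and Lemma 1, the right side is at most

$$\eta\lambda c_\beta+C\eta\lambda r/\sqrt k+C\sqrt{\eta\ell}\,\lambda r^2.$$

Now (9) gives $|h_j|\le C\sqrt\eta\,c_\beta\le c_\beta/2$. □

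### A.4 Variables outside the competition set are not selected

**Lemma 10.** *Let $\eta$ be sufficiently small in terms of $\gamma$. Suppose $A\cup S\in\mathcal W$ and $U=S\setminus A\ne\varnothing$. Put $g=\max_{j\in U}\hat G_j(A)$. Then $\hat G_j(A)<g$ for every $j\notin S\cup\mathcal N$.*

*Proof.* **Step 1.** Let $v=\hat\theta^{A\cup S}-\hat\theta^A$. Strong convexity and the first-order conditions of the two fits give

$$\lambda\|v\|^2\le-\nabla_Uf_n(\hat\theta^A)^\top v_U\le g\|v_U\|_1.$$

By Lemma 9, every entry of $v_U$ has magnitude at least $c_\beta/2$. Hence $g\ge\lambda c_\beta/2$.

**Step 2.** Put $\hat h=\hat\theta^A-\theta^\star$ and $h=\theta^A-\theta^\star$. Strong convexity at $\hat\theta^A$ gives

$$\mathcal E_n(\hat h)\le\sum_{j\in U}\Big(g|\theta_j^\star|-\frac\lambda2|\theta_j^\star|^2\Big)\le\min\Big\{\frac{kg^2}{2\lambda},\ \sqrt kBg\Big\}. \tag{16}$$

By (9), Step 1, and $\sqrt k\,c_\beta\le B$, the quantity $\lambda r^2$ is at most a constant times this minimum. Therefore (14) implies

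$$\mathcal E(h)\le\mathcal E(\hat h)\le(1+C\eta)\min\Big\{\frac{kg^2}{2\lambda},\ \sqrt kBg\Big\}. \tag{17}$$

In particular,

$$\max\{\|h\|,\|\hat h\|\}\le(1+C\eta)\sqrt k\,g/\lambda. \tag{18}$$

Expand the right side of the second inequality in (5) into two terms. Bound the first using the first entry of the minimum in (17). Bound the second using the second entry and (18). This gives $\|h\|_*^2+\|\hat h\|_*^2\le C\Gamma kg^2/\lambda$, so

$$\epsilon(\|h\|_*+\|\hat h\|_*)\le C\eta g/\sqrt\ell. \tag{19}$$

**Step 3.** Let $\Xi=f(\hat\theta^A)-f(\theta^A)$. Empirical optimality gives $\Xi\le F_n(\theta^A)-F_n(\hat\theta^A)$. We bound this difference once by (12) and (19), and once by (14) and (17):

$$\Xi\le C\eta g/\sqrt\ell,\qquad\Xi\le C\eta kg^2/\lambda.$$

The second bound and strong convexity give $\|\hat h-h\|\le C\sqrt{\eta k}\,g/\lambda$.

**Step 4.** Fix $j\notin S\cup\mathcal N$. Then $j\notin A$ and $\Delta_j\le\gamma\lambda/\sqrt k$. Integrating the cross-Hessian from $\theta^\star$ to $\theta^A$ and using (18) gives

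$$|\nabla_jf(\theta^A)|\le\Delta_j\|h\|\le\gamma(1+C\eta)g.$$

Apply Lemma 7 at $\theta^A$, noting that $\nabla f(\theta^A)^\top(\hat h-h)=0$. By Step 3,

$$|\nabla_jf(\hat\theta^A)-\nabla_jf(\theta^A)|\le\Big(\Delta_j+\frac{\eta\lambda}k\Big)\|\hat h-h\|+C\sqrt{\ell/\eta}\,\Xi\le C\sqrt\eta\,g.$$

Finally, (10), (12), and (19) give

$$|\nabla_jF_n(\hat\theta^A)|\le\eta\lambda c_\beta+\epsilon\|\hat h\|_*\le C\eta g.$$

Adding the three bounds yields $\hat G_j(A)\le(\gamma+C\sqrt\eta)g<g$. □

### A.5 Support containment

The next lemma integrates the one-step descent inequalities used by Shalev-Shwartz et al. (2010) and Zhang (2011).

**Lemma 11.** *If $T$ is an integer with $5k/\lambda\le T\le p$, then $f_n(\hat\theta^{A_T})\le f_n(\theta^\star)$.*

*Proof.* Let $E_t=f_n(\hat\theta^{A_t})-f_n(\theta^\star)$, and let $g_t$ be the largest score at step $t$. By (10), the second derivative of $f_n$ along any coordinate is at most $5/4$. Thus $E_t-E_{t+1}\ge2g_t^2/5$.

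The first inequality in (16) uses only strong convexity, so it holds for every active set. It gives $E_t\le\Psi(g_t)$, where

$$\Psi(x)=\sum_{j\in S}\big(x|\theta_j^\star|-\lambda|\theta_j^\star|^2/2\big)_+.$$

This function is continuous and is strictly increasing wherever it is positive. Suppose $E_T>0$. Then $\Psi^{-1}(y)\le g_t$ for $t<T$ and $y\in[E_{t+1},E_t]$. Summing over $t$ gives

$$\frac{2T}5\le\int_{E_T}^{E_0}\frac{dy}{\Psi^{-1}(y)^2}<\int_0^\infty\frac{dy}{\Psi^{-1}(y)^2}=\sum_{j\in S}|\theta_j^\star|\int_{\lambda|\theta_j^\star|/2}^\infty\frac{dx}{x^2}=\frac{2k}\lambda,$$

a contradiction. □

*Proof of Theorem 2.* Fix $\eta$ small enough for the preceding lemmas, and take $C_\gamma$ from Lemma 8.

If $m=M$, then $\mathcal W$ contains every set between $S$ and $S\cup\mathcal N$. By Lemma 10 and induction, the path stays inside $S\cup\mathcal N$ until it contains $S$. This takes at most $k+m$ steps.

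Otherwise $m=\lceil5k/\lambda\rceil$. The same induction applies during the first $m$ steps, up to containment. Suppose $S\not\subseteq A_m$. Then $h=\hat\theta^{A_m}-\theta^\star$ is admissible and $\|h\|\ge c_\beta$. Lemma 11 gives $\mathcal E_n(h)\le0$. Since $m\ge k$, we have $r^2\le2c_\beta^2$, and (15) gives $\|h\|\le C\sqrt\eta\,c_\beta$. This is a contradiction for small $\eta$. □

## B Proofs of the lower bounds

We specify the law of $z$. Any such law is realized by taking an independent fair label $y$ and setting $x=(2y-1)z$.

If the law of $z$ is invariant under changing the sign of a coordinate $j\notin S$, then $\nabla_jf$ vanishes on the hyperplane $\theta_j=0$. Hence $\Delta_j=0$. We use this observation in both constructions.

### B.1 The noise floor

*Proof of Proposition 4.* By continuity, there is a $\nu\in(0,8\lambda]$ with $\nu|\phi'(\nu kc_\beta^2)|=2\lambda$. With probability $1/2$, let $z=\nu c_\beta\mathbf 1_S$. Otherwise let $z_S=0$ and $z_{S^c}\sim N(0,I/4)$. The first-order condition gives $\theta^\star=c_\beta\mathbf 1_S$.

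The deterministic component has squared norm at most $0.64<\log2$. The Gaussian component satisfies $\mathbb Ee^{(z^\top u)^2}\le\sqrt2$ for unit $u$. Thus (D2) holds, and symmetry gives $\mathcal N=\varnothing$. Until a signal is selected, every signal has score at most $\nu c_\beta/2\le4\lambda c_\beta$.

For $\theta$ supported on at most $d_0$ irrelevant coordinates, consider the event that an observation is of Gaussian type and has $z^\top\theta\le0$. Each such event has probability at least $1/4$. By Sauer's lemma, this class has shatter coefficient at most $\mathcal S=(p+1)^{d_0}(en/d_0)^{d_0}$.

The Vapnik–Chervonenkis inequality bounds the probability of a uniform deviation exceeding $x$ by $8\mathcal Se^{-nx^2/32}$ (Devroye et al., 1996, Theorem 12.5). Since $n\ge Cd_0\log p$, with probability at least $7/8$ each of these events contains at least $n/8$ observations.

Fix $A\subseteq S^c$ with $|A|\le d_0$. Condition on the observation types and the columns in $A$, which determine $\hat\theta^A$. At least $p/4$ irrelevant coordinates remain, and their gradients are conditionally independent centered Gaussians. If the preceding count holds for $\hat\theta^A$, their common variance is at least $1/(128n)$, because $|\phi'|\ge1/2$ on $(-\infty,0]$.

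For large $p$, each of these scores then exceeds $\sqrt{\log p/(256n)}$ with probability at least $p^{-1/2}$. The probability that none does is at most $e^{-\sqrt p/4}$. A union bound over $A$ costs at most $(p+1)^{d_0}e^{-\sqrt p/4}\le1/8$.

The upper bound on $n$ gives $\sqrt{\log p/(256n)}>4\lambda c_\beta$. Hence the first $d_0$ selections are all irrelevant with probability at least $3/4$. □

### B.2 A Gaussian quadratic model

We first establish the behavior in Theorem 5 for a random quadratic objective. Section B.3 realizes this objective as a limit of logistic problems. Symbols introduced from here on are local to these two subsections.

**Parameters.** Put $\alpha=1/400$. Choose a small absolute constant $c_1>0$, and then choose $c_0$ sufficiently small. Select $0<B'<B$ with $B'\le\ell$ such that the positive solution of

$$T+T^2/B'^2=\log(1/\lambda)$$

satisfies $T\ge\tau-1$. If $B>\ell$, take $B'=\ell$. Otherwise take $B'$ close to $B$. Define

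$$\pi_0=\frac{c_1}{\ell}e^{-T^2/B'^2}=\frac{c_1\lambda e^T}{\ell},\qquad\omega=\frac{\pi_0\phi''(-T)}8,\qquad\varsigma^2=\frac{\pi_0\phi'(-T)^2}8.$$

Then

$$0<\omega\le\lambda,\qquad\frac{c_1\lambda e^\tau}{C\ell}\le\varsigma^2\le\frac{c_1}\ell. \tag{20}$$

Put $q=k-2$, and let $t$ be the largest even integer not exceeding $\min\{2M/3,\ \alpha q/(25\lambda)\}$. Then $t\ge2$, $t\ge m/C$, and $3t/2\le m$.

**Coordinates.** One signal, called the *anchor*, is reserved for Section B.3. The other $p-1$ coordinates are as follows.

- There is a *hidden signal* $w$ with target value $\beta$.
- There are $q$ *drivers*, each with target value $N\ge\beta$.
- There are $t$ *slots* of irrelevant coordinates. An odd slot $j$ contains two coordinates, $j+$ and $j-$. An even slot contains only $j+$.
- The remaining set $\mathcal R$ consists of irrelevant *decoys*. Its size is at least $p/2$.

Let $\vartheta^\star\in\mathbb R^{p-1}$ be this target, and let $h$ denote displacement from it. An unselected coordinate is thus fixed at $h_j=-\vartheta_j^\star$.

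Define $v,b\in\mathbb R^t$ by $v_j=(-1)^{j+1}/\sqrt t$ and $b_{2i-1}=b_{2i}\in[4,5]$, with the latter values strictly decreasing in $i$. Then $\|v\|=1$ and $b^\top v=0$. With $h_{j-}=0$ for even $j$, put

$$X_j=h_{j+}+h_{j-},\qquad Y_j=h_{j+}-h_{j-},\qquad Z=\sum_{i\text{ driver}}h_i+b^\top X.$$

Define two positive semidefinite matrices by

$$h^\top\Sigma_1h=\alpha\|X+h_wv\|^2+\frac\lambda qZ^2+\alpha\|h_{\mathcal R}\|^2,\qquad h^\top\Sigma_2h=\|Y\|^2.$$

They satisfy $\|\Sigma_1\|\le3\alpha+\lambda(q+50t)/q\le6\alpha$ and $\|\Sigma_2\|\le2$. The objective is

$$Q(h)=\tfrac12h^\top(\lambda I+\Sigma_1+\omega\Sigma_2)h-\zeta^\top(X+h_wv)-\zeta_0Z-\zeta'^\top h_{\mathcal R}-\varepsilon^\top Y. \tag{21}$$

All noise entries are independent centered Gaussians. The entries of $\zeta$ and $\zeta'$ have variance $\alpha$, those of $\varepsilon$ have variance $\varsigma^2$, and $\zeta_0$ has variance $\lambda/q$. Hence $\nabla Q(0)$ has covariance $\Sigma_1+\varsigma^2\Sigma_2$. Write $\alpha'=\alpha+\lambda+\omega$.

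**Lemma 12.** *For every $\beta>0$, there is a finite $N\ge\beta$ such that the following holds with probability at least $0.95$, under every tie-breaking rule. Greedy selection for $Q$ first takes exactly one coordinate from each slot and then takes all drivers. In an odd slot $j$, it takes the coordinate with sign $\operatorname{sign}(\varepsilon_j)$.*

*Proof.* Consider an active set containing one coordinate from each slot in a set $J$, all but $u\ge1$ of the drivers, and nothing else. At its restricted minimizer, the gradient is linear in $N$, $\beta$, and the noise. We compute the coefficient of $N$ by setting $N=1$ and setting $\beta$ and the noise to zero.

Put $\chi=-\lambda Z/q$. The first-order conditions give $h_i=\chi/\lambda$ for selected drivers and $X_j=b_j\chi/\alpha'$ for $j\in J$. Substituting into $Z$ gives

$$\chi=\frac{u}{(2q-u)/\lambda+\|b_J\|^2/\alpha'}>0.$$

The unselected coordinates have the following scores.

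| Coordinate | Score |
|---|---|
| In an empty slot $j$ | $b_j\chi\ge4\chi$ |
| Missing driver | $\lambda+\chi$ |
| Unused coordinate of a filled slot $j$ | $(\lambda+2\omega)b_j\chi/\alpha'\le\chi$ |
| Hidden signal | at most $\chi\,\lvert v_J^\top b_J\rvert$ |
| Decoy | $0$ |

When $u=q$, the choice of $t$ gives $\|b\|^2/\alpha'\le q/\lambda$. Thus $\chi\ge\lambda/2$, and a driver has score at most $3\chi$.

Suppose $J$ consists of an initial sequence of couples $\{2i-1,2i\}$ and at most one slot of the next couple. Then $|v_J^\top b_J|\le5/\sqrt t<4$. If a slot is empty, the largest score is therefore attained only in empty slots of the first incomplete couple. By induction, all slots are filled first. After that, $v_J^\top b_J=0$, and the missing drivers have the strictly largest scores.

There are finitely many active sets, and all comparisons used above are strict. They remain valid for the actual objective when $N$ is large enough relative to $\beta$ and the noise. A deterministic $N$ achieves this with probability at least $0.95$.

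In an empty odd slot $j$, the two negative gradients are a common value plus and minus $\varepsilon_j$. The common value is positive for such large $N$, since its coefficient of $N$ is $b_j\chi$. This proves the sign claim. □

**Lemma 13.** *There is a $\beta$ with $\beta^2\ge c_0e^\tau m/(\lambda\ell)$ for which the following holds. With $N$ as in Lemma 12, with probability at least $0.85$, every greedy path for $Q$ selects at least $p/4$ decoys before $w$.*

*Proof.* Consider the active set described in Lemma 12, after all drivers have entered. Its scores do not depend on $N$. Put $\tilde\varepsilon_j=|\varepsilon_j|$ for odd $j$ and $\tilde\varepsilon_j=\varepsilon_j$ for even $j$. With $\chi=\zeta_0-\lambda Z/q$, the exact first-order conditions give

$$\alpha'X=\alpha\beta v+\zeta+\tilde\varepsilon+\chi b,\qquad2\chi=\zeta_0-\frac\lambda qb^\top X. \tag{22}$$

**Step 1.** Let $\varrho=\alpha/\alpha'\in[1/2,1]$. Since $b^\top v=0$, equation (22) gives

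$$-\nabla_wQ=\lambda\beta-\alpha(v^\top X-\beta)+v^\top\zeta=\{\lambda+(1-\varrho)\alpha\}\beta+(1-\varrho)v^\top\zeta-\varrho\,v^\top\tilde\varepsilon.$$

The coefficient of $\beta$ lies in $[\lambda,3\lambda]$, and $\mathbb E\,v^\top\tilde\varepsilon=\frac12\sqrt t\,\mathbb E|\varepsilon_1|$. Choose $\beta$ so that $\nabla_wQ$ has mean zero. Then

$$\frac{\varsigma\sqrt t}{24\lambda}\le\beta\le\frac{\varsigma\sqrt t}{\lambda},\qquad\mathbb E|\nabla_wQ|^2\le C(\lambda^2+\varsigma^2). \tag{23}$$

The required lower bound on $\beta^2$ follows from (20) and $t\ge m/C$.

**Step 2.** Substituting the first equation of (22) into the second gives

$$\Big(2+\frac{\lambda\|b\|^2}{q\alpha'}\Big)\chi=\zeta_0-\frac{\lambda}{q\alpha'}b^\top(\zeta+\tilde\varepsilon).$$

Since $\lambda\|b\|_1/(q\alpha')\le1$, we obtain $|\chi|\le|\zeta_0|+\|\zeta\|_\infty+\|\varepsilon\|_\infty$. Equations (22) and (23) now imply

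$$\|X\|_\infty\le\varsigma/\lambda+C(|\zeta_0|+\|\zeta\|_\infty+\|\varepsilon\|_\infty).$$

The unused coordinate of an odd slot $j$ has negative gradient $(\lambda+2\omega)X_j-2\tilde\varepsilon_j$. We have $\log(2t)\le\ell$. By the standard bound on Gaussian maxima and (23), the largest score outside $\mathcal R$ therefore has expectation at most

$$C(\varsigma+\lambda)\sqrt\ell\le C(\sqrt{c_1}+c_0).$$

For small $c_1$ and $c_0$, Markov's inequality shows that this score is below $\sqrt\alpha/2$ with probability at least $0.95$.

**Step 3.** An unselected decoy always has score $|\zeta'_j|$, and selecting it changes no other score. These scores independently exceed $\sqrt\alpha/2$ with probability greater than $0.6$. Since $|\mathcal R|\ge p/2$ and $p\ge1/c_0$, Chebyshev's inequality shows that at least $p/4$ of them do so with probability at least $0.95$. On the intersection of this event with those of Step 2 and Lemma 12, all these decoys precede $w$. □

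### B.3 Realization by logistic observations

*Proof of Theorem 5.* **Step 1.** List the anchor first, and set $\theta_n^\star=(B',\vartheta^\star/\sqrt n)$. Let $z$ have the following mixture distribution.

| Probability | Value of $z$ |
|---|---|
| $1/4$ | $(0,G_1)$, with $G_1\sim N(0,16\Sigma_1)$ |
| $\pi_0$ | $(-T/B',G_2)$, with $G_2\sim N(0,\Sigma_2/8)$ |
| $1/4$ | $(\nu_n,0)$ |
| $1/4$ | $(0,u_n)$ |
| $1/4-\pi_0$ | $0$ |

We choose $\nu_n$ and $u_n$ to make $\theta_n^\star$ the exact population minimizer. Let $(a_n,g_n)$ be the gradient at $\theta_n^\star$ contributed by the ridge term and the first two components. Then

$$a_n\to a:=\lambda B'+\pi_0|\phi'(-T)|T/B'>0,\qquad g_n=O(n^{-1/2}).$$

Both $a$ and $aB'$ are at most $c_0+c_1$, because $B'\le\ell$, $T\le\ell$, and $T/B'\le\sqrt\ell$.

On $(0,1/B']$, the map $\nu\mapsto\nu|\phi'(\nu B')|$ is strictly increasing and exceeds $\nu/4$. For large $n$, the equation

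$$\nu_n|\phi'(\nu_nB')|=4a_n$$

thus has a unique solution in this interval. These solutions converge and satisfy $\nu_n\le16a_n\le1/2$.

Next take $u_n=\kappa_ng_n$, where

$$\kappa_n\big|\phi'(\kappa_ng_n^\top\vartheta^\star/\sqrt n)\big|=4.$$

For large $n$, continuity gives a solution $\kappa_n\in[7,9]$, so $u_n\to0$. These choices give $\nabla f(\theta_n^\star)=0$, as required.

**Step 2.** For large $n$, the target has $k$ nonzero entries, minimum signal $\beta/\sqrt n$, and norm at most $B$. Thus (D1) holds. Symmetry excludes the decoys from $\mathcal N$, so $|\mathcal N|\le3t/2\le M$ and (D3) holds.

Both Gaussian covariances have norm at most $1/4$. For a unit vector $u$, every component other than the second satisfies $\mathbb Ee^{(z^\top u)^2}\le\sqrt2$. In the second component, Cauchy–Schwarz gives $(z^\top u)^2\le T^2/B'^2+G^2$, where $G$ is centered Gaussian with variance at most $1/4$. Consequently,

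$$\mathbb Ee^{(z^\top u)^2}\le\sqrt2\,\big(1+\pi_0e^{T^2/B'^2}\big)\le\sqrt2(1+c_1)\le2.$$

This proves (D2) with $d=p$.

**Step 3.** Let $n\to\infty$ with all other parameters fixed. The limiting population risk is $\lambda$-strongly convex with minimizer $(B',0)$. Its gradient at zero vanishes outside the anchor, so its anchor entry has magnitude at least $\lambda B'$. By the law of large numbers, the anchor is selected first with probability tending to one.

Consider the rescaled objective

$$Q_n(h_0,h)=n\{f_n(\theta_n^\star+(h_0,h)/\sqrt n)-f_n(\theta_n^\star)\}.$$

All moments of $z$ are bounded uniformly in $n$. By the Lindeberg central limit theorem, $\nabla Q_n(0)$ converges in distribution to a centered Gaussian vector. Its non-anchor block has covariance $\Sigma_1+\varsigma^2\Sigma_2$.

The law of large numbers and the boundedness of $\phi'''$ show that $\nabla^2Q_n$ converges in probability, uniformly on compact sets, to a constant matrix. The limit is block diagonal because $G_2$ is centered. Its non-anchor block is $\lambda I+\Sigma_1+\omega\Sigma_2$. Thus the non-anchor part of the limiting objective is exactly (21).

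For an active set containing the anchor, the constraints $h_j=-\vartheta_j^\star$ on inactive coordinates do not depend on $n$. Strong convexity makes the restricted minimizers of $Q_n$ bounded in probability. Their first-order conditions then show that the scores $\sqrt n\,\hat G_j(A)$ converge in distribution to the scores for $Q$, jointly over all these finitely many active sets.

**Step 4.** A sufficiently small perturbation of a finite array of scores cannot create a new maximizer at any active set. Hence the arrays for which every greedy path has a specified property form an open set. The portmanteau theorem therefore transfers the probability bounds of Lemmas 12 and 13 to the logistic path, as lower limits.

For the $\beta$ of Lemma 13 and all large $n$, the hidden signal is absent from $A_{\lfloor p/4\rfloor}$ with probability at least $3/4$. This proves (a). For arbitrary $\beta$, Lemma 12 gives $t\ge c_0m$ irrelevant selections before the first driver, which proves (b). □
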